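# An Exact Hanson–Wright Inequality and the Optimal Threshold for a Kernel Test of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast version of the HSIC independence test sets its threshold from two moments of the null distribution, but it has not been known what these moments guarantee. We settle this by finding the largest possible upper tail of a Gaussian quadratic form, at every point above its mean, given its variance and a bound on its largest eigenvalue. The result is the exact form of the Gaussian Hanson–Wright and Laurent–Massart inequalities. It shows that the worst asymptotic Type I error of the Gamma test is 7.10% at nominal level 5%, and 0.55% at nominal level $10^{-6}$. It also gives the smallest two-moment threshold that is asymptotically valid for all kernels: at level 5%, the mean plus $2.009\ldots$ standard deviations. Finally, we obtain an $O(m^2)$ test without resampling whose level is guaranteed for every kernel, distribution and sample size $m$.

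## 1 Introduction

Gretton et al. [5] turned the Hilbert-Schmidt independence criterion (HSIC) into a statistical test by showing that its null distribution tends to that of a Gaussian quadratic form. The eigenvalues of this form are unknown, and permutations and higher moments are expensive, so they took the threshold from a Gamma distribution with the same mean and variance. This threshold has no guarantee, and recent simulations find that it rejects too often at small levels [3]. Later tests avoid the difficulty by estimating the spectrum [4, 19], or by changing the statistic to make it asymptotically normal [11, 15].

The underlying question is how heavy the tail of a Gaussian quadratic form can be. The inequalities of Hanson and Wright [7] and Laurent and Massart [12] give the order of the exponent, but at level 5% the latter asks for up to 6.68 standard deviations. Székely and Bakirov [17] found the exact answer for positive forms when only the mean is given. With the variance given, the comparisons we know of concern the far tail [1, 6, 16]. Hallman [6] identified extremal spectra under Frobenius and spectral norm constraints, in a tail region defined through inflection points of auxiliary densities. Shen, Panda and Vogelstein [16] proposed a $\chi^2_1$ threshold for distance correlation. They proved it valid at sufficiently small levels, and supported its use at 5% by special cases and numerical evidence.

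We present three main results. First, we solve the extremal problem at every point above the mean, for eigenvalues of either sign and any bound on the largest one. Second, we deduce the exact worst-case error of the Gamma test, and prove that the $\chi^2_1$ threshold is both valid and optimal at every level up to 5%. Third, we give finite sample guarantees. These do not involve the diagonals of the Gram matrices, and so cover diagonally dominant kernels such as those on strings.

Section 2 states the extremal problem, and Section 3 solves it. Section 4 describes the resulting tests, and Section 5 gives numerical values.

## 2 Definitions and description of the null distribution

We observe an i.i.d. sample $(x_i,y_i)_{i\le m}$, with kernels $k$ and $l$ on the two domains. The null hypothesis $\mathcal H_0$ is that $x$ and $y$ are independent. Throughout, $z_0,z_1,\ldots$ are independent standard normal variables, and $\Gamma_a$ is a Gamma variable with shape $a$ and scale one.

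For bounded kernels, the biased HSIC statistic satisfies
$$m\,\mathrm{HSIC}_b\xrightarrow{D}\sum_j a_jz_j^2\quad\text{under }\mathcal H_0. \tag{1}$$
The $a_j\ge0$ are the products of an eigenvalue of the covariance operator $C_{xx}$ and an eigenvalue of $C_{yy}$ [5, 19]. We assume that they are not all zero. The mean and variance of the limit can be estimated in time $O(m^2)$.

For real $r\ge1$, let $\mathcal Q_r$ be the class of variables
$$Q=\sigma z_0+\sum_{j\ge1}\lambda_j\frac{z_j^2-1}{2},\qquad \sigma^2+\sum_j\frac{\lambda_j^2}{2}=1,\qquad \lambda_j\le\sqrt{2/r}. \tag{2}$$
We call the nonzero $\lambda_j$ the *weights*. They may be negative. If $\mathbf A\neq0$ is a symmetric matrix with $\lambda_{\max}(\mathbf A)\le\|\mathbf A\|_F/\sqrt r$, then
$$\frac{z^\top\mathbf Az-\operatorname{tr}\mathbf A}{\sqrt2\,\|\mathbf A\|_F}\in\mathcal Q_r .$$
For $r=1$ the bound on the weights is automatic, so $\mathcal Q_1$ contains every standardised limit (1). The Gaussian term in (2) is a limit of many small weights, and including it does not change the supremum below.

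**Problem 1** *For $t\ge0$ and $r\ge1$, determine $U_r(t):=\sup_{Q\in\mathcal Q_r}\mathbf P(Q>t)$.*

The supremum is attained. To see this, order the weights by decreasing modulus, so that $|\lambda_j|\le\sqrt{2/j}$. The set of weight sequences is compact under pointwise convergence. We have $\log\mathbf Ee^{i\omega Q}=-\omega^2/2+\sum_j\rho(\lambda_j\omega)$ for a continuous $\rho$ with $\rho(v)=O(|v|^3)$. By dominated convergence, pointwise convergence of the weights implies convergence in law. None of the laws has an atom, so $\mathbf P(Q>t)$ is continuous on this compact set. The same holds under the further constraint $\sigma\ge\varepsilon$.

The extremal variables will come from one family. For real $s\ge1$ and $n=\lfloor s\rfloor$, put
$$Y_s:=\frac1{\sqrt{2s}}\Big(\sum_{j\le n}(z_j^2-1)+\sqrt{s-n}\,(z_{n+1}^2-1)\Big),\qquad Y_\infty:=z_0 .$$
For integer $n$, this is the standardised chi-square variable $(\chi^2_n-n)/\sqrt{2n}$. The law of $Y_s$ is continuous in $s\in[1,\infty]$. The class $\mathcal Q_r$ contains $Y_s$ for $s\ge r$, and $-Y_s$ for all $s$.

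## 3 The extremal distribution

**Theorem 1** *For every $r\ge1$,*
$$U_r(t)=\begin{cases}\max\big\{\mathbf P(Y_s>t):\ s=r,\ \lfloor r\rfloor+1,\ \lfloor r\rfloor+2,\ \ldots,\ \infty\big\},& t\ge1,\\[3pt] \max\big\{\mathbf P(-Y_s>t):\ s=1,2,\ldots,\infty\big\},&0\le t\le1.\end{cases}$$
*For $t\ne1$, every index $s\ge 8t^2/(t^2-1)^2$ may be omitted, except the first in its list. In particular, $U_r(t)=\mathbf P(Y_r>t)$ whenever $t>1$ and $\lfloor r\rfloor+1\ge8t^2/(t^2-1)^2$.*

The proof has three parts. We first describe how the tail changes when variance is moved between weights. We then reduce the problem to the variables $\pm Y_s$, and finally eliminate the fractional values of $s$.

**Moving variance between weights** For a density $f$ and $\zeta\in\mathbb R$, let
$$R_\zeta f(y):=\mathbf Ef(y-\zeta\Gamma_1).$$
This is the density obtained by adding an independent exponential variable of scale $\zeta$. The use of such variables to differentiate in the weights comes from [2, 17], and appears with the variance held fixed in [6]. Writing $D=d/dy$, we have
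$$(1+\zeta D)R_\zeta=1,\qquad R_\zeta-R_{\zeta'}=-(\zeta-\zeta')DR_\zeta R_{\zeta'}. \tag{3}$$

Let $f$ be the density of a variable (2) with $\sigma>0$. It is positive, and all its derivatives are bounded. Fix $t$, and define the smooth function
$$\psi(\zeta):=-(R_\zeta f)'(t),\qquad\zeta\in\mathbb R .$$
Put $v_j=\lambda_j^2/2$, and regard the Gaussian term as a component with $\lambda_0=0$ and $v_0=\sigma^2$. The characteristic function $\varphi$ of $Q$ satisfies
$$\frac{\partial\varphi}{\partial v_j}=-\frac{\omega^2\varphi}{2(1-i\lambda_j\omega)},\qquad \varphi'(\omega)=-\omega\varphi\sum_{j\ge0}\frac{v_j}{1-i\lambda_j\omega}.$$
Fourier inversion gives
$$\frac{\partial}{\partial v_j}\mathbf P(Q>t)=\frac12\psi(\lambda_j),\qquad t f(t)=\sum_{j\ge0}v_j\psi(\lambda_j). \tag{4}$$

We use the following case of Kwaśnicki's theorem that extended generalised gamma convolutions are bell-shaped [10].

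*Let $h$ be the density of a nondegenerate Gaussian variable plus an independent convergent sum of independent, shifted Gamma variables, with scales of either sign. Then $h^{(j)}$ changes sign exactly $j$ times, for every $j$.*

It follows that the zeros of $h^{(j)}$ are simple. Indeed, splitting off half of the Gaussian variance writes $h^{(j)}$ as the Gaussian convolution of a bounded function with $j$ sign changes. Up to a positive factor, this convolution is a two-sided Laplace transform. By the rule of signs for such transforms [9], it has at most $j$ real zeros counted with multiplicity.

**Lemma 1** *Let $j\ge2$. The difference between $\psi$ and a polynomial of degree at most $j-2$ has at most $j$ real zeros, counted with multiplicity. Moreover:*

*(a) $\psi$ has exactly one zero, and is positive to its left and negative to its right.*

*(b) For $c>0$, the set $\{\psi\ge c\}$ is empty, a point, or an interval $[\zeta_-,\zeta_+]$. In the last case, $\psi>c$ in the interior and $\psi'(\zeta_-)>0>\psi'(\zeta_+)$.*

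**Proof** By (3), the divided differences of $\psi$, with repetitions allowed, are
$$\psi[\zeta_0,\ldots,\zeta_i]=(-D)^{i+1}R_{\zeta_0}\cdots R_{\zeta_i}f(t). \tag{5}$$
Suppose that $\zeta_0,\ldots,\zeta_j$ are zeros of the difference, and let $h=R_{\zeta_0}\cdots R_{\zeta_j}f$. The divided differences of orders $j$ and $j-1$ vanish, so
$$h^{(j+1)}(t)=0,\qquad h^{(j)}(t)+\zeta_jh^{(j+1)}(t)=0 .$$
Thus $h^{(j)}$ has a multiple zero, which is impossible.

Taking $j=2$ shows that $\psi$ takes each value at most twice, counted with multiplicity. By (3), $\zeta\psi(\zeta)=R_\zeta f(t)-f(t)$, which tends to $-f(t)<0$ as $|\zeta|\to\infty$. Hence $\psi$ tends to zero from above at $-\infty$, and from below at $+\infty$. It therefore takes the value zero an odd number of times, and each $c>0$ an even number of times. This gives (a) and (b). ∎

**Reduction to one parameter** Lemma 1 leaves very few possibilities for the weights of a maximiser.

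**Lemma 2** *For $t>0$, the value $U_r(t)$ is attained by some $Y_s$ with $s\in[r,\infty]$, or by some $-Y_s$ with $s\in[1,\infty]$.*

**Proof** Put $b=\sqrt{2/r}$ and fix $\varepsilon\in(0,1)$. Let $Q$ maximise $\mathbf P(Q>t)$ over $\mathcal Q_r$, subject to $\sigma\ge\varepsilon$.

The Gaussian term and all weights other than $b$ can receive variance. All weights can give variance, and so can the Gaussian term if $\sigma>\varepsilon$. Let $c$ be the supremum of $\psi(\lambda_j)$ over the components that can receive. No transfer increases the tail, so (4) gives:

- $\psi(0)\le c$, with equality if $\sigma>\varepsilon$;
- $\psi(\lambda_j)\ge c$ for every weight, with equality unless $\lambda_j=b$.

We claim that $c>0$. Otherwise $\psi(0)\le0$, so $\psi(b)<0$ by Lemma 1(a). Every term of the sum in (4) is then nonpositive, although $tf(t)>0$.

Lemma 1(b) therefore applies to $I=\{\psi\ge c\}$, which contains all the weights. If $I$ is a point, then either $Q$ is Gaussian, or $\sigma=\varepsilon$ and all weights are equal.

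Suppose that $I$ has an interior. This interior does not contain zero, so $I$ lies on one side of zero. Let $\vartheta=\pm1$ be its sign, and let $\eta$ be its endpoint nearer to zero. Then $\vartheta\psi'(\eta)>0$. We make two perturbations, and write $\psi_v$ for the function $\psi$ of the perturbed law.

If $\sigma>\varepsilon$, then $\eta=0$. Move variance $v$ from the Gaussian term to a new weight $\lambda=\vartheta\sqrt{2v}$. The derivative of the tail in $v$ is $\frac12\lambda\,\psi_v[0,\lambda]$. This is positive for small $v>0$, because $\psi_v[0,\lambda]\to\psi'(0)$. That contradicts maximality, so $\sigma=\varepsilon$.

If two weights equal $\eta\ne b$, move variance $v$ from the second to the first. The derivative is $\frac12(\lambda_1-\lambda_2)\psi_v[\lambda_1,\lambda_2]$, which is again positive for small $v>0$. So $\eta$ occurs at most once, unless it equals $b$.

Every other weight is either $b$ or the far endpoint of $I$. If $b$ occurs, the far endpoint is at least $b$, so it can occur only if it equals $b$. Thus all weights have one sign, and they are equal apart from at most one of smaller modulus.

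In all cases, $Q$ has the law of $\sqrt{1-\varepsilon^2}\,\vartheta Y_s$ plus an independent $\mathcal N(0,\varepsilon^2)$ variable, for some $s\in[1,\infty]$. If $\vartheta=1$, then $s\ge(1-\varepsilon^2)r$. Every member of $\mathcal Q_r$ is a limit in law, as $\varepsilon\to0$, of members with $\sigma\ge\varepsilon$. The lemma follows on taking a subsequence along which $\vartheta$ is constant and $s$ converges. ∎

**Eliminating fractional degrees of freedom** The tail of $Y_s$ has no elementary formula. At a critical point in $s$, however, the sign of its second derivative turns out to be that of an algebraic expression.

**Lemma 3** *Fix an integer $n\ge1$, a sign $\vartheta$, and $t>0$. Put*
$$\xi=\frac\vartheta2\Big(t-\frac1t\Big),\qquad\lambda_*=\sqrt{\frac2{n+1}},\qquad F(s)=\mathbf P(\vartheta Y_s>t).$$
*On every closed subinterval of $[n,n+1]$, the maximum of $F$ is attained at an endpoint. On $[n,n+1]$, the function $F$ is nondecreasing if $\xi\le0$, and nonincreasing if $\xi\ge\lambda_*$.*

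**Proof** We have $Y_s=W-\mathbf EW$, where $W=\lambda\Gamma_{n/2}+\mu\Gamma_{1/2}$ has independent summands and $n\lambda^2+\mu^2=2$. As $s$ goes from $n$ to $n+1$, the weight $\mu$ increases from $0$ to $\lambda_*$, while $\lambda$ decreases to $\lambda_*$. We use $\mu$ as the parameter, and denote derivatives in $\mu$ by dots. Put
$$\tau=\vartheta t,\qquad u=\mu/\lambda,\qquad X=\tau+\tfrac12(n\lambda+\mu).$$
Then $2\tau\xi=\tau^2-1$, and
$$\dot\lambda=-\frac un,\qquad\dot u=\frac{1+u^2/n}{\lambda},\qquad\dot X=\frac{1-u}2 .$$

We have $F=\mathbf P(W>X)$ if $\vartheta=1$, and $F=\mathbf P(W<X)$ if $\vartheta=-1$. The case $X\le0$ can occur only for $\vartheta=-1$, on an initial interval where $F=0$. We may therefore work on the remaining open interval, where $X>0$, and assume that it is nonempty.

Let $p$ be the density of $W$. Let $g=R_\lambda R_\mu p$, the density of $\lambda\Gamma_{n/2+1}+\mu\Gamma_{3/2}$. Densities of this type are smooth on $(0,\infty)$, jointly with the scales, since the variable is a Gamma variable times an independent Beta average of $\lambda$ and $\mu$. Identities between their Fourier transforms therefore give pointwise identities on $(0,\infty)$. In particular, (4) and (5) give
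$$\dot F=-\tfrac12\vartheta\mu(\lambda-\mu)G,\qquad G:=g''(X). \tag{6}$$

*Step 1: two facts about $G$.* Let $a=(n+5)/2\ge3$. At $y>0$, the second derivative of the density of $\Gamma_a$ has the sign of $(y-a+1)^2-(a-1)$.

At $\mu=\lambda_*$, the function $g$ is the density of $\lambda_*\Gamma_a$, and $a-2=\lambda_*^{-2}$. So $G$ has the sign of $\tau^2-1-2\tau\lambda_*=2\tau(\xi-\lambda_*)$. Hence, if $\xi\neq\lambda_*$,
$$\dot F\text{ has the sign of }\lambda_*-\xi\text{ for }\mu\text{ just below }\lambda_*. \tag{7}$$

In general, $g$ is the density of $\mu\Gamma_a$ plus an independent nonnegative compound Poisson variable, whose Laplace transform is $((1+\mu\omega)/(1+\lambda\omega))^{n/2+1}$. Since $a-1-\sqrt{a-1}\ge2-\sqrt2>1/2$, we get $G>0$ whenever $0<X\le\mu/2$. All critical points of $F$ therefore lie in
$$J=\{\mu:\ X\ge\mu/2\}=\{\mu:\ \tau+n\lambda/2\ge0\},$$
which is an interval. On $J$, the ratio $w:=\mu/X$ satisfies $w\le2$ and $\dot w=(X-\mu\dot X)/X^2>0$.

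*Step 2: the second derivative at a critical point.* Suppose that $G=0$. Evaluating all functions at $X$, define
$$P_\lambda=(\tfrac n2+1)(R_\lambda g)''',\qquad P_\mu=\tfrac32(R_\mu g)''',\qquad S_j=\lambda^jP_\lambda+\mu^jP_\mu .$$
Since $g''=0$, repeated use of (3) gives, for $\zeta\in\{\lambda,\mu\}$,
$$(R_\zeta g)''=-\zeta(R_\zeta g)''',\quad (R_\zeta g)'=g'+\zeta^2(R_\zeta g)''',\quad R_\zeta g=g-\zeta g'-\zeta^3(R_\zeta g)'''.$$
Differentiating the Laplace transform of $g$ gives the identity
$$y\,g(y)=(\tfrac n2+1)\lambda R_\lambda g(y)+\tfrac32\mu R_\mu g(y).$$
Put $d=\tau-\lambda-\mu$. At $y=X$, this identity and its first three derivatives become
$$d\,g=-(1+\lambda^2+\mu^2)g'-S_4,\qquad g+d\,g'=S_3,\qquad 2g'=-S_2,\qquad Xg'''=S_1. \tag{8}$$

Eliminating $g$ and $g'$ from the first three equations gives
$$2S_4+2dS_3+(d^2-1-\lambda^2-\mu^2)S_2=0.$$
The coefficient of $\lambda^2P_\lambda$ here is $\tau^2-1-2\tau\mu=2\tau(\xi-\mu)$. Likewise, that of $\mu^2P_\mu$ is $2\tau(\xi-\lambda)$. So for some real $\gamma$,
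$$\lambda^2P_\lambda=\gamma(\lambda-\xi),\qquad\mu^2P_\mu=\gamma(\xi-\mu).$$
It follows that
$$S_1=\gamma\xi(1-u)/\mu,\qquad S_2=\gamma(\lambda-\mu),\qquad S_3=\gamma(\lambda-\mu)(\lambda+\mu-\xi).$$
We identify $\gamma$ from $p=(1+\lambda D)(1+\mu D)g$, which by (8) gives
$$p(X)=g+(\lambda+\mu)g'=\frac{\gamma(\lambda-\mu)}{2\tau}.$$

Next, $\partial_\lambda g=-(\frac n2+1)(R_\lambda g)'$ and $\partial_\mu g=-\frac32(R_\mu g)'$. Therefore
$$\dot G=\frac{1-u}2\,\frac{S_1}X+\frac unP_\lambda-P_\mu .$$
Substituting in the derivative of (6), we obtain at every critical point
$$\ddot F=\frac{t\,p(X)}{\mu}\,E,\qquad E:=\xi-\mu-\frac{u^3}n(\lambda-\xi)-\frac\xi2(1-u)^2w. \tag{9}$$

*Step 3: the sign of $E$ on $J$.* We first show that
$$\xi>\tfrac12(\lambda+\mu)\quad\Longrightarrow\quad w<1+u. \tag{10}$$
If $\xi>0$, then $\tau>-1/(2\xi)$. This is clear for $\tau>0$, and follows from $2\xi=1/|\tau|-|\tau|$ for $\tau<0$. Under the hypothesis of (10), we thus have
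$$X>\frac{n\lambda+\mu}2-\frac{n\lambda^2+\mu^2}{2(\lambda+\mu)}=\frac{(n+1)\lambda\mu}{2(\lambda+\mu)}\ge\frac\mu{1+u},$$
as required.

For fixed $w\le2$, the expression $E$ is affine in $\xi$, with positive slope $1+u^3/n-(1-u)^2w/2$. We distinguish three cases.

*Case $\xi\le0$.* Here $E<0$ on $J$. By (7), $\dot F>0$ near $\lambda_*$. The last critical point, if there were one, would have $\ddot F\ge0$, contrary to (9). So $F$ is nondecreasing.

*Case $\xi\ge\lambda_*$.* Since $\lambda_*^2\ge(\lambda^2+\mu^2)/2$, we have $\xi>(\lambda+\mu)/2$. In $E$, replace $\xi$ by $(\lambda+\mu)/2$, and then replace $w$ by $1+u$ using (10). This gives
$$E\ge\frac\lambda2(1-u)(1-u^3)-\frac\lambda4(1-u^2)^2=\frac\lambda4(1-u)^2(1+u^2)>0 .$$
If $\xi>\lambda_*$, then $\dot F<0$ near $\lambda_*$. A last critical point would have $\ddot F\le0$, so there is none, and $\dot F<0$ wherever $X>0$. This also rules out an initial interval on which $F=0$. Thus $F$ is nonincreasing. The case $\xi=\lambda_*$ follows by continuity in $t$.

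*Case $0<\xi<\lambda_*$.* On $J$ we have $\xi w\le\lambda+\mu$. This follows from $w\le2$ if $\xi\le(\lambda+\mu)/2$, and otherwise from (10) and $\xi<\lambda$. Hence
$$\begin{aligned}\dot E&=-1+\frac{u^4}{n^2}-\frac{3u^2\dot u}n(\lambda-\xi)-\frac\xi2(1-u)^2\dot w+\xi(1-u)\dot u\,w\\&<-(1-u^4)+(1-u)(1+u^2)\frac{\xi w}\lambda\ \le\ 0 .\end{aligned}$$
If there are critical points, then by (7) $F$ increases after the last one. That point is not a local maximum, and it has $E\ge0$. Since $E$ is strictly decreasing on $J$, every earlier critical point has $E>0$ and is a strict local minimum. So $F$ has no interior local maximum with $X>0$, and its maximum over any closed subinterval is attained at an endpoint. ∎

**Proof of Theorem 1** Let $t>0$. By Lemma 2, it is enough to consider the variables $\vartheta Y_s$.

For one choice of sign we have $\xi\le0$: this is $\vartheta=-1$ if $t\ge1$, and $\vartheta=1$ if $t\le1$. By Lemma 3, the tail is then nondecreasing in $s$, and so is at most that of $Y_\infty$.

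For the other sign, Lemma 3 leaves only the listed indices. With this sign, $\xi\ge\sqrt{2/(n+1)}$ is equivalent to $n+1\ge8t^2/(t^2-1)^2$. Such an index $n+1$ does no better than its predecessor in the list, and the index $\infty$ is handled by taking the limit. The case $t=0$ follows by letting $t$ decrease to zero. ∎

**Corollary 1** *Let $Q\in\mathcal Q_1$.*

*(a) For $t\ge2$, we have $\mathbf P(Q>t)\le\mathbf P(\chi^2_1>1+\sqrt2\,t)$.*

*(b) If all weights are positive and $t\ge1$, then $\mathbf P(Q<-t)\le\mathbf P(z_0>t)$.*

*(c) We have $\mathbf P(\chi_1^2>1)\le\mathbf P(Q>0)\le\mathbf P(\chi_1^2<1)$.*

**Proof** For (a), Theorem 1 leaves only $Y_1,Y_2,Y_3$. Their tails at $t=2$ are $0.05039$, $0.04979$ and $0.04815$, to five places. The logarithmic derivative of the ratio of the densities of $Y_1$ and $Y_n$ is
$$\sqrt{n/2}-\frac1{\sqrt2}-\frac1{2t+\sqrt2}-\frac{n/2-1}{t+\sqrt{n/2}} .$$
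This is positive for $n=2,3$ and $t\ge2$. The ratio of the tails therefore also increases on $[2,\infty)$, and $Y_1$ remains the maximiser.

For (b), note that $-Q\in\mathcal Q_r$ for every $r$, and let $r\to\infty$. For (c), apply the case $t=0$ to $Q$ and $-Q$. ∎

**Higher moments** Lemma 1 also restricts the extremal spectra when more moments are known.

**Theorem 2** *Fix $j\ge2$, $t\in\mathbb R$ and $Q_0\in\mathcal Q_1$. Among the $Q\in\mathcal Q_1$ with the same first $j$ moments as $Q_0$, the maximum and the minimum of $\mathbf P(Q>t)$ are each attained by a variable with at most $j$ distinct weights.*

**Proof** The constraints fix $\sum_i\lambda_i^q$ for $3\le q\le j$, and define a compact set. Add an independent $\mathcal N(0,\varepsilon^2)$ variable to $Q$, and take an extremiser of the resulting tail.

Suppose that it has $j+1$ distinct weights. Vary these, keeping their power sums of orders $2,\ldots,j$ fixed. The constraint gradients have full rank, by the Vandermonde determinant. By (4) and Lagrange's rule, $\psi$ agrees at these $j+1$ points with a polynomial of degree at most $j-2$. This contradicts Lemma 1, whose proof does not use the normalisation of the variance.

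Now let $\varepsilon\to0$ along a subsequence on which the weights converge. The limit is an extremiser with at most $j$ distinct weights. ∎

## 4 Test description

We now return to HSIC. Let $t_\alpha$ and $\chi^2_{1,\alpha}$ be the upper $\alpha$ quantiles of $z_0$ and $\chi^2_1$, and define
$$q_r(\alpha):=\min\{t\ge0:\ U_r(t)\le\alpha\}.$$
By Corollary 1(a),
$$q_1(\alpha)=\frac{\chi^2_{1,\alpha}-1}{\sqrt2}\qquad\text{for }\alpha\le0.05. \tag{11}$$

**Thresholds from two moments** The Gamma test compares $m\,\mathrm{HSIC}_b$ with the upper $\alpha$ quantile of a Gamma law. This law has the mean and variance of the limit (1), or consistent estimates of them.

**Theorem 3** *Let $0<\alpha\le0.05$.*

*(a) Over all bounded kernels and null distributions, the supremum of the asymptotic Type I error of the Gamma test is*
$$U_1(t_\alpha)=\max_{n\ge1}\mathbf P\big(\chi^2_n>n+t_\alpha\sqrt{2n}\big).$$

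*(b) The threshold "mean plus $q_1(\alpha)$ standard deviations" has asymptotic Type I error at most $\alpha$ for all bounded kernels and null distributions. For every feasible mean and variance, it is the smallest threshold with this property.*

**Proof** (a) The fitted shape is $a^2=(\sum_j a_j)^2/(2\sum_j a_j^2)\ge1/2$. We show that the standardised Gamma threshold is at least $t_\alpha$, so that Theorem 1 gives the upper bound.

Let $f_a$ be the density of $(\Gamma_{a^2}-a^2)/a$, and $\phi$ the standard normal density. By Stirling's formula, for $y\ge0$,
$$\log\frac{f_a(y)}{\phi(y)}=-\theta_a+\int_0^y\frac{v^2-1}{v+a}\,dv,\qquad0<\theta_a<\frac1{12a^2}. \tag{12}$$
The ratio of the densities increases on $[1,\infty)$, and hence so does the ratio of the tails. It is therefore enough to show that $f_a$ has mass at least $0.05$ above $t_0:=t_{0.05}$.

For $a\ge1$, the integrand in (12) is at least $2(v-1)/(1+a)$. Moreover,
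$$\mathbf E[z_0^2-2z_0\mid z_0>t_0]=1+20(t_0-2)\phi(t_0)>0.26>\frac{1+a}{12a^2}.$$
Thus $\log(f_a/\phi)(z_0)$ has positive mean given $z_0>t_0$, and Jensen's inequality gives the claim.

For $2^{-1/2}\le a\le1$, we use $\theta_1=1-\frac12\log2\pi>0.08$ to get
$$\log\frac{f_a(y)}{f_1(y)}=\theta_1-\theta_a+(1-a)\int_0^y\frac{v-1}{v+a}\,dv\ge0.08-\frac16-\frac{1-a}{2a}>-0.3 .$$
The mass above $t_0$ is then at least $e^{-0.3}e^{-1-t_0}>0.052$.

For the lower bound, let $y$ be a uniform sign, with $l(y,y')=\mathbf 1\{y=y'\}$. Then $C_{yy}$ has rank one. Fix $n$, let $x$ be uniform on $\{\pm1\}^d$, and take the diagonally dominant kernel
$$k(x,x')=\frac1{dn}\sum_{j\le n}x_jx_j'+\Big(1-\frac1d\Big)\mathbf 1\{x=x'\}.$$
The operator $C_{xx}$ has $2^d-1$ nonzero eigenvalues. Each equals $(1-1/d)2^{-d}$, except that $n$ of them are larger by $1/(dn)$. As $d\to\infty$, the standardised limit (1) tends to $Y_n$. The fitted shape tends to infinity, so the standardised threshold tends to $t_\alpha$.

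(b) Validity follows from (11). A mean $M>0$ and variance $V>0$ are feasible when $V\le2M^2$. If equality holds, the standardised limit is $Y_1$. Otherwise, for large $d$, we can match $M$ and $V$ with one eigenvalue tending to $\sqrt{V/2}$ and $d$ equal eigenvalues of order $1/d$. A weighted linear kernel on $\{\pm1\}^{d+1}$ realises this spectrum, with $y$ as above. The standardised limit tends to $Y_1$, so every smaller threshold fails for large $d$. ∎

**A guarantee uniform over kernels** The limit (1) holds for fixed kernels, and may be a poor guide when the Gram matrices are diagonally dominant. We therefore use the unbiased statistic, in the U-centred form of [18].

Let $m\ge4$ and $N=m(m-1)/2$. Regard $(k(x_i,x_j))_{i<j}$ as a vector in $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto the $m$-dimensional space of vectors $(c_i+c_j)_{i<j}$, and let $\tilde K$ be the residual after this projection. Define $\tilde L$ in the same way, and put
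$$T=\sqrt{N-m}\;\frac{\langle\tilde K,\tilde L\rangle}{|\tilde K|\,|\tilde L|},$$
with $T=0$ if the denominator vanishes. The cost is $O(m^2)$. Up to a factor $1+O(1/m)$, comparing $T$ with (11) is the test proposed in [16].

Let $\tilde k$ and $\tilde l$ be the kernels centred in both arguments under the marginal laws. With expectations over independent arguments, put
$$\kappa=\frac{\mathbf E\tilde k^4\;\mathbf E\tilde l^4}{(\mathbf E\tilde k^2)^2\,(\mathbf E\tilde l^2)^2}.$$

**Theorem 4** *There is an absolute constant $C$ with the following property. If $\tilde k$ and $\tilde l$ are nonzero and have finite fourth moments, then under $\mathcal H_0$,*
$$\mathbf P\big(T>q_1(\alpha)\big)\le\alpha+C(\kappa/m)^{1/8}\qquad\text{for all }\alpha\le0.05 .$$

**Proof** We combine Theorem 1 with the standard replacement argument of [8, 13]. Scale the kernels so that $\mathbf E\tilde k^2=\mathbf E\tilde l^2=1$. Put $\delta=(\kappa/m)^{1/8}$, which we may assume is small.

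The vectors $K^0=(\tilde k(x_i,x_j))_{i<j}$ and $L^0=(\tilde l(y_i,y_j))_{i<j}$ are independent, with mean zero and identity covariance. Also $\tilde K=K^0-\Pi K^0$, and likewise for $\tilde L$. We have
$$\mathbf E|\Pi K^0|^2=\mathbf E\langle\Pi K^0,\Pi L^0\rangle^2=m,\qquad\operatorname{var}(|K^0|^2/N)\le2\kappa/m,$$
and the same bounds hold for $L^0$. Let $V=N^{-1/2}\langle K^0,L^0\rangle$, which has variance one. By Markov's inequality, the following hold outside an event of probability $C\delta$:

- both $|\tilde K|^2/N$ and $|\tilde L|^2/N$ are within $\delta^2$ of one;
- $|V|\le1/\delta$ and $N^{-1/2}|\langle\Pi K^0,\Pi L^0\rangle|\le\delta$.

In that case $|T-V|\le C\delta$.

Expand the product kernel in $L^2$ as $\tilde k\tilde l=\sum_ja_j\,e_j\otimes e_j$. The $e_j$ are orthonormal and centred, and $\sum_ja_j^2=1$. Then
$$V=N^{-1/2}\sum_{i<i'}\sum_ja_j\,e_j(x_i,y_i)\,e_j(x_{i'},y_{i'}).$$
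For $i=1,\ldots,m$ in turn, replace $(e_j(x_i,y_i))_j$ by independent standard normal variables $(g_{ij})_j$. Let $\Delta$ be the sum of the terms containing $i$. Its first two moments, given the other indices, are unchanged by the replacement.

Given the variables with index $i$, the quantity $\sqrt N\Delta$ is a sum of $m-1$ independent centred terms. Their unconditional fourth moments are at most $\kappa$, $3\kappa$ or $9$, according as zero, one or two of their arguments are Gaussian. Hence $\mathbf E\Delta^4\le C\kappa/m^2$. Since $\mathbf E\Delta^2=2/m$, we get $\mathbf E|\Delta|^3\le C\kappa^{1/2}m^{-3/2}$.

Take a smooth step function of width $\delta$, with third derivative at most $C\delta^{-3}$. By Taylor's formula, the $m$ replacements change its expectation at $V$ by at most $C\delta^{-3}(\kappa/m)^{1/2}=C\delta$.

After all replacements, put $z_j=m^{-1/2}\sum_ig_{ij}$. The statistic has become
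$$\frac1{2\sqrt N}\sum_ja_j\Big[m(z_j^2-1)-\sum_i(g_{ij}^2-1)\Big].$$
This is within $Cm^{-1/2}$ in $L^2$ of $\sum_ja_j(z_j^2-1)/\sqrt2\in\mathcal Q_1$. Therefore $\mathbf P(T>t)\le U_1(t-C\delta)+C\delta$ for $t\ge2$. By Theorem 1, $U_1$ is a maximum of finitely many Lipschitz functions on $[3/2,\infty)$, and the result follows. ∎

**A guarantee at every sample size** The error term and the moment condition can both be removed by a single randomisation. We pair the observations as in the wild bootstrap of [14], and use the elementary fact that a random sign times a half-normal variable is normal.

Let $n=\lfloor m/2\rfloor\ge2$, and write $k_{i,j}=k(x_i,x_j)$. For distinct $i,j\le n$, put
$$(\Delta k)_{ij}=k_{2i-1,2j-1}-k_{2i-1,2j}-k_{2i,2j-1}+k_{2i,2j},\qquad B_{ij}=\tfrac14(\Delta k)_{ij}(\Delta l)_{ij},$$
and set $B_{ii}=0$. Draw $w=(|z_1|,\ldots,|z_n|)$ independently of the data. If $\mathbf B=0$, accept $\mathcal H_0$. Otherwise, choose any $r$ with $1\le r\le\|\mathbf B\|_F^2/\lambda_{\max}(\mathbf B)^2$, and reject when
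$$w^\top\mathbf Bw>\sqrt2\,\|\mathbf B\|_F\;q_r(\alpha). \tag{13}$$
With $r=1$, the cost is $O(m^2)$.

**Theorem 5** *For all kernels, all null distributions, all $m\ge4$ and all $\alpha\in(0,1)$, the test (13) has Type I error at most $\alpha$. If the kernels are positive definite and bounded by one, and $\alpha\le0.05$, then its Type II error is at most $\beta$ whenever*
$$\mathrm{HSIC}\ge\frac Cm\Big(\log\frac1\alpha+\frac1\beta\Big),$$
*where $C$ is an absolute constant.*

**Proof** Under $\mathcal H_0$, exchanging $y_{2i-1}$ and $y_{2i}$ preserves the law of the sample. It changes the signs of row $i$ and column $i$ of $\mathbf B$. So $\mathbf B$ has the law of $\mathbf{SBS}$, where $\mathbf S$ is a diagonal matrix of independent uniform signs.

This conjugation preserves the spectrum, and $\mathbf Sw$ is a standard normal vector independent of $\mathbf B$. Given the spectrum, $w^\top\mathbf Bw$ is therefore a Gaussian quadratic form with those eigenvalues. It has mean $\operatorname{tr}\mathbf B=0$. The level follows for the largest allowed $r$ from the definition of $q_r$, and a smaller $r$ can only raise the threshold.

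For the power, write $B_{ij}=\langle\Phi_i,\Phi_j\rangle$ for $i\neq j$, where
$$\Phi_i=\tfrac12\big(k(x_{2i-1},\cdot)-k(x_{2i},\cdot)\big)\otimes\big(l(y_{2i-1},\cdot)-l(y_{2i},\cdot)\big).$$
The $\Phi_i$ are i.i.d., with $\|\Phi_i\|\le2$ and $\|\mathbf E\Phi_i\|^2=\mathrm{HSIC}$. The left side of (13) thus has mean $\frac2\pi n(n-1)\mathrm{HSIC}$. By the variance formula for U-statistics, its variance is at most $16n^3\mathrm{HSIC}+32n^2$.

We have $\|\mathbf B\|_F\le4n$, and (11) gives $q_r(\alpha)\le\sqrt2\log(1/\alpha)$. So the right side of (13) is at most $8n\log(1/\alpha)$. Chebyshev's inequality completes the proof. ∎

## 5 Numerical values

Theorem 1 reduces each quantity above to a few chi-square probabilities. At $t=t_{0.05}$, only $Y_1,\ldots,Y_7$ need be compared. Their tails are
$$0.06819,\quad0.07102,\quad0.07098,\quad0.07040,\quad0.06972,\quad0.06906,\quad0.06843 .$$
The worst asymptotic Type I error of the 5% Gamma test is therefore exactly $\mathbf P(Y_2>t_{0.05})=\exp(-1-t_{0.05})$. Once $t_\alpha\ge2$, it is $\mathbf P(\chi^2_1>1+\sqrt2\,t_\alpha)$.

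Table 1: Worst asymptotic Type I error of the Gamma test, and thresholds in standard deviations above the mean. LM is the Laurent–Massart threshold $\sqrt{2\log(1/\alpha)}+\sqrt{2/r}\,\log(1/\alpha)$.

| $\alpha$ | Gamma test, worst case | $q_1(\alpha)$ | LM, $r=1$ | $q_{10}(\alpha)$ | LM, $r=10$ | $t_\alpha$ |
|---|---|---|---|---|---|---|
| $0.05$ | 0.0710 | 2.01 | 6.68 | 1.86 | 3.79 | 1.64 |
| $0.01$ | 0.0383 | 3.98 | 9.55 | 2.95 | 5.09 | 2.33 |
| $10^{-3}$ | 0.0205 | 6.95 | 13.5 | 4.38 | 6.81 | 3.09 |
| $10^{-6}$ | 0.0055 | 16.2 | 24.8 | 8.24 | 11.4 | 4.75 |

At the 5% level used in [5], the Gamma test can never be very liberal in the limit. At the levels needed for multiple testing, its error can be several thousand times the nominal value.

## 6 Conclusion

We have found the exact upper tail bound for Gaussian quadratic forms with a given variance and a given bound on the largest eigenvalue. For HSIC, this determines how liberal the Gamma test can be, and gives the best threshold available from its two moments. The bound applies equally to any other statistic with a weighted chi-square limit.

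Theorem 3 concerns the large sample limit, and does not describe the conservative behaviour on very small text samples reported in [5]. We have not optimised the error term in Theorem 4. The test of Theorem 5 has no such term, but it is randomised, and it gives up a constant factor in sample size through pairing and reweighting.
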